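# Noise determines the rank of PMI when learning query embeddings

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many dimensions are needed to embed search queries so that dot products reproduce their point-wise mutual information (PMI). We work in the AttEST model of Dippel et al. A query there has up to $N$ trigrams, each drawn either from a log-linear distribution around a product vector in $\mathbb R^d$ or from uniform noise. The original analysis discards the noise and concludes that the PMI matrix has rank about $d$.

We keep the noise and prove matching upper and lower bounds. For every fixed $k$ and every rank between $Cd^k$ and $cd^{k+1}$, the best root-mean-square error is of order $\sqrt N(N/d)^{(k+1)/2}$, whenever this quantity is at most one. In particular, a position-weighted sum of trigram vectors attains error $O(N^{3/2}/d)$, and no encoder with $o(d^2)$ outputs improves on this order. For $N=d^\gamma$ with $1/2\le\gamma<1$, the dimension needed for vanishing error is $\Theta(d^{\lfloor\gamma/(1-\gamma)\rfloor})$.

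## 1 Introduction

A common way to predict links between search queries is to map each query to a vector and score a pair by a dot product. Under the usual contrastive losses, the ideal score is the PMI of the pair [12]. Such a method can therefore reproduce the ideal score only if the PMI matrix is close to a matrix of low rank.

Dippel, Kiezun, Mehta, Sundaram, Thirumalai and Varma [5] introduced the AttEST model to explain why this happens. Their main theorem is a closed form for the co-occurrence probability of two queries. From it they deduce that the PMI is approximately $\langle\sum_i\beta_it_i,\sum_j\beta_jt'_j\rangle/d$, where $t_i,t'_j$ are trigram vectors and $\beta_i$ is a positional parameter.

The uniform noise is the feature that distinguishes their model, but their proof removes it, and at a fixed noise level this step is not valid. If the first position is informative with probability $\alpha_1<1$, then their formula for one-trigram queries sums over the vocabulary to about $\alpha_1$ instead of $1$. The theorem also leaves open how the error depends on the query length, and whether a different embedding could do better.

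**Our results.** We analyze the model with its noise, for all lengths $N\le d^{1-\eta}$. The guarantees hold for adjacent pairs and for unrelated pairs, with the same embedding.

First, we give a co-occurrence formula that is valid at every noise level (Theorem 1). It shows that the correct query vector is $\sum_i\alpha_i\beta_it_i$, and that the PMI has rank $d+1$ up to an error $O(N^{3/2}/d)$ for $N\le d^{2/3}$ (Corollary 1).

Second, we determine the trade-off between rank and error (Theorems 2 and 3). The lower bound applies to every matrix of the given rank, and hence to every encoder architecture. The dimension needed for vanishing error grows in steps (Corollary 2):

| Length $N=d^\gamma$ | Necessary and sufficient dimension |
|---|---|
| $1/2\le\gamma<2/3$ | $\Theta(d)$ |
| $2/3\le\gamma<3/4$ | $\Theta(d^2)$ |
| $k/(k+1)\le\gamma<(k+1)/(k+2)$ | $\Theta(d^k)$ |

Thus a rank-$O(d)$ law holds for noisy queries exactly when $N=o(d^{2/3})$. All results are theoretical, and we report no experiments.

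**Related work.** AttEST extends the RAND-WALK model of Arora et al. [2], whose PMI theorem concerns pairs of single words without a noise component. Arora, Liang and Ma [3] derived weighted sentence averages from a related mixture model. Seddik [13] finds optimal fixed pooling weights for signal recovery from sequences of bounded length. Freyaldenhoven [6] shows that in a topic model the co-occurrence ratio has exactly low rank before the logarithm is taken.

Li, Zhang, Ying and Zhou [11] bound the approximation error of contrastive learning by the spectral tail of the PMI operator. For independent pairs, our theorems compute the order of that tail in AttEST. Jayaram et al. [9] prove worst-case dimension lower bounds for a different score, the maximum inner product. Steps at ranks $d^k$ are known for fixed inner-product kernels [7]. The PMI of two noisy sequences is not such a kernel, because it depends on the entire Gram matrix of their trigrams.

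Our tools come from spin glasses and Gaussian analysis. We use Callen's identity [4], integration by parts with replicas [14], and Wick-ordered polynomials indexed by graphs [8, 10]. Graph expansions of log-partition functions go back at least to [1], and Wee and Mao [16] apply them to a planted likelihood ratio. The expansion needed here must allow non-centered spins, dependent couplings, and data whose planted directions do not match the posterior being expanded.

## 2 AttEST: Model and Theoretical Results

The vocabulary $T$ consists of $m$ independent $\mathcal N(0,I_d)$ vectors. A product $p$ is uniform on the unit sphere of $\mathbb R^d$. Given $p$, a query $q=(t_1,\dots,t_n)$ with $n\le N$ has independent trigrams with laws

$$P_{p,i}(t)=\alpha_i\frac{\exp(\beta_i\langle t,p\rangle)}{Z_{p,i}}+\frac{1-\alpha_i}{m},\qquad Z_{p,i}=\sum_{t\in T}\exp(\beta_i\langle t,p\rangle).\tag{1}$$

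The *edge law* draws two uniform products conditioned on $|p-p'|\le\epsilon_p$. Generating one query from each defines $\Pr[q,q']$, its marginal $\Pr[q]$, and

$$\mathrm{PMI}(q,q')=\log\frac{\Pr[q,q']}{\Pr[q]\Pr[q']}.$$

The lengths $n,n'$ are drawn independently of each other and of the products. They cancel from the PMI, so we condition on them.

Fix $\eta>0$, $B>0$ and an integer $k\ge0$. We assume throughout that

$$\alpha_i\in[0,1],\qquad \beta_i\in[0,B],\qquad N\le d^{1-\eta},\qquad m\ge d^{C_0},$$

and that $d$ is large. The constants $C_0,C,c>0$ depend only on the fixed parameters. Put

$$\delta=\sqrt{N/d},\qquad \Delta_k=\sqrt N\,\delta^{k+1},\qquad \xi=\epsilon_p^2\sqrt{Nd}.$$

The term $\xi$ accounts for the radius of an edge. The proof in [5] uses a radius of order $1/d$, for which $\xi=o(\Delta_1)$.

To measure errors, fix any law for $(p,p')$ that does not depend on $T$, and generate $q$ from $p$ and $q'$ from $p'$. The edge law gives positive pairs, and independent products give negative pairs. We write

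$$\|f\|=\mathbb E[f(q,q')^2\mid T]^{1/2}.$$

"With high probability" means with probability at least $1-1/d$ over $T$.

### 2.1 Attention

For a set $I$ of positions, taken from one query or from both, define

$$v_I=\sum_{i\in I}\alpha_i\beta_it_i,\qquad w_I=\sum_{i\in I}\alpha_i^2\beta_i^2 .$$

Up to a scale that depends only on the length, $v_q$ is the output of an attention layer with positional weights. These weights agree with the best linear unbiased estimator (BLUE) that [5] proposes as the explanation for attention.

**Lemma 1.** *Suppose $t_i\sim\mathcal N(\beta_ip,I_d)$ with probability $\alpha_i$ and $t_i\sim\mathcal N(0,I_d)$ otherwise, which is the large-vocabulary form of (1). If $w_q>0$, the BLUE of $p$ among sums $\sum_ic_it_i$ has $c_i=(1+O(1/d))\alpha_i\beta_i/w_q$.*

*Proof.* We have $\mathbb Et_i=\alpha_i\beta_ip$ and $\sigma_i^2:=\mathbb E|t_i-\mathbb Et_i|^2=d+\alpha_i(1-\alpha_i)\beta_i^2$. Minimizing $\sum c_i^2\sigma_i^2$ subject to $\sum c_i\alpha_i\beta_i=1$ gives $c_i\propto\alpha_i\beta_i/\sigma_i^2$. ∎

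### 2.2 Low rank of PMI

Define

$$\Gamma(I)=\frac{|v_I|^2}{2d}-\frac{w_I}{2}-\frac{w_I^2}{4d}+\frac12\sum_{i\in I}\alpha_i(1-\alpha_i)\beta_i^2\Big(\frac{|t_i|^2}{d}-1\Big).$$

**Theorem 1.** *With high probability, for all $n,n'\le N$,*

$$\big\|\log\Pr[q,q']+(n+n')\log m-\Gamma(q\cup q')\big\|\le C(\Delta_1+\Delta_1^2+\xi).$$

*The same bound holds for $\log\Pr[q]+n\log m-\Gamma(q)$, and likewise for $q'$.*

Subtracting the three formulas gives the dot-product law.

**Corollary 1.** *If $N\le d^{2/3}$ and $\epsilon_p=O(1/d)$, then with high probability, for all $n,n'\le N$,*

$$\Big\|\mathrm{PMI}(q,q')-\frac{\langle v_q,v_{q'}\rangle}{d}+\frac{w_qw_{q'}}{2d}\Big\|\le C\,\frac{N^{3/2}}{d}.$$

Larger ranks give smaller errors and accommodate longer queries.

**Theorem 2.** *There is a matrix $A_k$ of rank at most $Cd^k$, indexed by all queries of length at most $N$ and independent of the law of $(p,p')$, with the following property. With high probability, for all $n,n'\le N$,*

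$$\|\mathrm{PMI}-A_k\|\le C(\Delta_k+\Delta_k^2+\xi).$$

*Proof sketch.* Attach to each position a binary spin that records whether it is informative. The log-probability of a set of trigrams is then the free energy of a spin system. We approximate it to any polynomial accuracy by a sum over boundedly many graphs, whose edges stand for inner products of trigrams. After Wick ordering, the graphs with more than $k$ edges contribute $O(\Delta_k+\Delta_k^2)$. A graph with at most $k$ edges has rank $O(d^k)$. ∎

**Theorem 3.** *Fix $a>0$. Suppose $a\le\alpha_i\le1-a$ and $\beta_i\ge a$ for all $i$, that $n=n'=N\ge k+2$, and that $\xi\le c\Delta_k$. With high probability, every matrix $A$ of rank at most $cd^{k+1}$ satisfies*

$$\|\mathrm{PMI}-A\|\ge c\Delta_k .$$

*The matrix $A$ may depend on $T$ and on the law of $(p,p')$.*

*Proof sketch.* Consider paths with $k+1$ edges that alternate between the two queries. Their coefficients in the expansion are positive, since each interior vertex contributes the noise variance $\alpha_i(1-\alpha_i)$. The normalized sum of these paths has correlation of order $\Delta_k$ with $\mathrm{PMI}-A_k$, but its operator norm is only $O(d^{-(k+1)/2})$. A matrix of rank $cd^{k+1}$ cannot reproduce this correlation. ∎

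Complete proofs are in Appendix A. Under the hypotheses of Theorem 3, the two bounds match whenever $\Delta_k\le1$. Taking $k=1$ shows that Corollary 1 is optimal, up to a constant factor, among all embeddings of dimension at most $cd^2$.

**Corollary 2.** *Let $\alpha_i,\beta_i$ be as in Theorem 3 and let $\epsilon_p=O(d^{-1/2})$. Let $n=n'=N=\lfloor d^\gamma\rfloor$ with $1/2\le\gamma<1$, and put $k=\lfloor\gamma/(1-\gamma)\rfloor$. With probability $1-o(1)$, some matrix of rank $O(d^k)$ has error $o(1)$, and every matrix of rank at most $cd^k$ has error at least $c$.*

*Proof.* We have $\xi=O(\delta)\to0$. The choice of $k$ gives $\Delta_k^2=N^{k+2}/d^{k+1}\to0$ and $\Delta_{k-1}^2=N^{k+1}/d^k\ge c$. Apply Theorem 2 with $k$ and Theorem 3 with $k-1$. ∎

### 2.3 Loss function

Fix the lengths and let $\sigma$ be the logistic function. The population form of the training loss in [5] is

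$$\mathcal L(A)=-\mathbb E_+\log\sigma(A(q,q'))-\mathbb E_-\log\sigma(-A(q,q')),$$

where $+$ and $-$ denote positive and negative pairs.

The density of positive pairs with respect to negative pairs is $\exp(\mathrm{PMI})$. Hence the first variation of the convex functional $\mathcal L$ vanishes at the PMI, as observed in [12]. Since $|(\log\sigma)''|\le1/4$,

$$0\le\mathcal L(A)-\mathcal L(\mathrm{PMI})\le\tfrac18\big(\|A-\mathrm{PMI}\|_+^2+\|A-\mathrm{PMI}\|_-^2\big).$$

Under the hypotheses of Corollary 1, its score is therefore within $O(N^3/d^2)$ of the least loss over all scoring functions, with probability at least $1-2/d$.

## 3 Conclusion

For noisy queries shorter than $d^{2/3}$, positional attention approximates the PMI at the best rate available below rank $cd^2$. For longer queries, accuracy requires a larger output dimension, whatever the encoder.

Our errors are root-mean-square errors, and we have not optimized the constants or the exponent $C_0$. The lower bound uses the noise and says nothing about the case $\alpha_i\equiv1$. Lengths proportional to $d$ and edge radii of constant size remain open.

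## A Proofs

Sections A.1–A.3 treat Gaussian trigrams. Section A.4 passes to a finite vocabulary, and Section A.5 proves the theorems. Constants may also depend on fixed graphs, truncation degrees and moment orders.

### A.1 Trigram properties

Let $I$ be a set of at most $2N$ positions. In the *Gaussian model*, $t_i=\mu_i+g_i$, where the $g_i$ are independent standard Gaussian vectors and the $\mu_i$ are arbitrary fixed vectors with $|\mu_i|\le B$. All bounds are uniform in $\mu$. With $x$ uniform on the sphere, put

$$\ell_i(y)=1-\alpha_i+\alpha_i\exp(\beta_iy-\beta_i^2/2),\qquad F(I)=\log\mathbb E_x\prod_{i\in I}\ell_i(\langle t_i,x\rangle).$$

The analogue of the PMI is $K=F(q\cup q')-F(q)-F(q')$.

Define $\varphi$ by $\mathbb E_x\exp\langle z,x\rangle=\exp(d\,\varphi(|z|^2/d^2))$.

**Lemma A.1.** *The function $\varphi$ is analytic near $0$, with $\varphi(y)=y/2+\sum_{r\ge2}\varphi_ry^r$ and $\varphi_2=-d/(4(d+2))$. For $r\ge1$, $\sup_{y\ge0}|\varphi^{(r)}(y)|\le C_r$ uniformly in $d$.*

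*Proof.* The Bessel product formula gives $\mathbb E_x\exp\langle z,x\rangle=\prod_l(1+|z|^2/j_l^2)$, where $j_l>d/2-1$ are the positive zeros of the Bessel function of order $d/2-1$ [15, Ch. 15]. The moments $\mathbb Ex_1^2=1/d$ and $\mathbb Ex_1^4=3/(d(d+2))$ give the first two coefficients and $\sum_lj_l^{-2}=1/(2d)$. Hence

$$|\varphi^{(r)}(y)|\le(r-1)!\,d^{2r-1}\sum_lj_l^{-2r}\le C_r.\qquad∎$$

Let $\nu$ be the law of independent spins $s_i\sim\mathrm{Bernoulli}(\alpha_i)$. Put

$$J_{ij}=\frac{\langle t_i,t_j\rangle}{d}-1_{i=j},\qquad z_s=\sum_is_i\beta_it_i,$$

$$D=\sum_i\beta_i^2s_i,\qquad S=\sum_{i,j}\beta_i\beta_js_is_jJ_{ij},\qquad Q=D+S=\frac{|z_s|^2}{d}.$$

For $\lambda\in[0,1]$, let $\mathcal P=\mathcal P_\lambda$ denote the average over $(s,x)$ with density proportional to $\exp(\sqrt\lambda\langle z_s,x\rangle-\lambda D/2)$ relative to $\nu\otimes\text{uniform}$. The marginal density of $s$ is proportional to $\exp H_\lambda$, where

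$$H_\lambda=d\,\varphi(\lambda Q/d)-\lambda D/2 .$$

Expanding the product in the definition of $F$ gives

$$F(I)=\log\mathbb E_\nu\exp H_1=\int_0^1\mathcal P_\lambda[\partial_\lambda H_\lambda]\,d\lambda.\tag{2}$$

Write $\|X\|_r=(\mathbb E\mathcal P|X|^r)^{1/r}$. The matrix with rows $t_i$ has operator norm $O(\sqrt d)$ in every fixed $L^r$, by the standard bound for Gaussian matrices. Therefore $Q_*=\max_sQ(s)$ satisfies

$$\|Q_*\|_r\le C_rN.\tag{3}$$

**Wick ordering.** For a polynomial $P$, let ${:}P{:}(t)=\mathbb E\,P(t+\sqrt{-1}\,\tilde g)$, where $\tilde g$ is an independent standard Gaussian. For example, $J_{ij}={:}\langle t_i,t_j\rangle{:}/d$. We use two standard facts [8].

- **(W1)** If $f$ is smooth with polynomially bounded derivatives, then $\mathbb E[{:}P{:}(t)f(t)]=\mathbb E[(P(\mu+\nabla)f)(t)]$. In particular, $\mathbb E\,{:}P{:}(t)=P(\mu)$.
- **(W2)** A product of Wick-ordered monomials is a sum over partial pairings of their linear factors in which no pair lies within one monomial. Each pair is replaced by its covariance, and the unpaired factors are Wick-ordered.

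**Graph sums.** A *term* is specified by the following data:

- a multigraph $G$ with loops allowed, with $V\ge1$ vertices, $e$ edges and $\kappa$ components;
- an integer $b\ge\kappa-1$;
- a set of *marked* vertices;
- for each vertex $u$, a weight $f_u(i)$ that is a fixed polynomial in $(\alpha_i,\beta_i)$.

Its value is

$$X=d^{-b}\sum_{\psi:V(G)\hookrightarrow I}\ \prod_uf_u(\psi u)\prod_{u\text{ marked}}s_{\psi u}\prod_{uv\in E(G)}J_{\psi u,\psi v},$$

where the sum is over injective labelings. Its *order* is $e+2b$.

A *Wick term* is defined in the same way, with the last product replaced by ${:}\prod_{uv}\langle t_{\psi u},t_{\psi v}\rangle/d\,{:}$. A *graph polynomial* is a linear combination of $O(1)$ terms with $O(1)$ coefficients, neither of which depends on $I$ or $\mu$.

An unrestricted sum over labelings splits into injective sums according to which labels coincide. Identifying vertices preserves $e$ and does not increase $\kappa$. We use this repeatedly, together with $s_i^2=s_i$.

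**Lemma A.2.**

1. *A term of order $\omega$ is a sum of $O(1)$ Wick terms of order at least $\omega$. One of them is its own Wick ordering, and all the others have larger $b$.*
2. *A Wick term satisfies $|\mathbb E\mathcal P[X]|\le CN\delta^{2e+2b}$.*
3. *A term of order $\omega$ satisfies $\|X\|_2\le CN\delta^\omega$.*
4. *An unmarked Wick term of order $\omega$ satisfies $\operatorname{Var}X\le CN\delta^{2\omega}$.*

*Proof.* (1) Apply (W2) to the product of the $J$'s. Since labels are distinct, only half-edges at the same vertex can be paired, and the two ends of one loop cannot be paired.

A pairing links the edges into trails. An open trail of length $l$ becomes a single edge times $d^{-(l-1)}$. A closed trail has length $l\ge2$ and becomes the scalar $d^{-(l-1)}$. In either case the number of components rises by at most $l-1$.

Let $j$ be the sum of $l-1$ over all trails, and let $j_0\le j$ be the number of closed trails. The result is a Wick term with $b'=b+j\ge\kappa'-1$ and $e'=e-j-j_0$. Its order is $\omega+j-j_0\ge\omega$. Moreover, $j=0$ only for the empty pairing.

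(2) Fix a labeling and apply (W1) with $f=\mathcal P[\prod_{u\text{ marked}}s_{\psi u}]$. Let $\chi$ be a function of $R$ independent samples $(s^l,x^l)$ from $\mathcal P$, and put $y_i^l=\sqrt\lambda\,\beta_is_i^lx^l$. Then

$$\nabla_{t_i}\mathcal P[\chi]=\mathcal P\Big[\chi\cdot\Big(\sum_{l\le R}y_i^l-R\,y_i^{R+1}\Big)\Big].$$

The vectors $y_i^l$ do not depend on $t$. Thus applying the operator $\prod_{uv}\langle\mu_{\psi u}+\nabla_{\psi u},\mu_{\psi v}+\nabla_{\psi v}\rangle$ to $f$ gives $O(1)$ averages, each involving only spins and inner products of vectors of norm at most $B$. The result is $O(1)$, so each labeling contributes $O(d^{-b-e})$. Since $V\le e+\kappa\le e+b+1$, there are $O(N^{e+b+1})$ labelings.

(3) By parts 1 and 2, every term of order $\omega$ has $|\mathbb E\mathcal P[X]|\le CN\delta^\omega$. The graphs in $X^2$ have $2e$ edges and at most $2b+2$ components. So $X^2/d$ is a sum of terms of order $2\omega+2$, and

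$$\|X\|_2^2\le CdN\delta^{2\omega+2}=CN^2\delta^{2\omega}.$$

(4) Expand $X^2$ by (W2). By (W1), the empty pairings contribute exactly $(\mathbb EX)^2$ to the expectation. A nonempty pairing requires the two labelings to share a position. The glued graph then has at most $2b+1$ components, so with the prefactor $d^{-2b}$ it defines a term of order $2\omega$. The pairing is one of those considered in part 1 for this term. It therefore yields a Wick term of order at least $2\omega$, and part 2 applies. ∎

### A.2 Expansion of the co-occurrence probability

Keep $\varphi$ fixed, regard $J$ and $\iota$ as variables, and define near $(J,\iota)=(0,0)$

$$\mathfrak f(J,\iota)=\log\mathbb E_\nu\exp\big(\iota^{-1}\varphi(\iota Q)-D/2\big).$$

Give each entry of $J$ degree $1$ and give $\iota$ degree $2$. Fix $M=k+2$, and fix $L\ge k+3$ large enough that $N\delta^L\le d^{-M}$. This is possible because $\delta\le d^{-\eta/2}$. Note that $d^{-M}\le\delta\Delta_k$.

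**Lemma A.3.** *Let $P$ be the Taylor polynomial of $\mathfrak f$ consisting of all degrees below $L$, evaluated at $\iota=1/d$. Then $P$ is an unmarked graph polynomial, in which $b$ is the power of $\iota$, and $\|F(I)-P\|_2\le Cd^{-M}$.*

*Proof.* We rewrite the integrand of (2) until no spins remain. All estimates are uniform in $\lambda$. By Lemma A.1, for any fixed $R$,

$$\partial_\lambda H_\lambda=\frac S2+\sum_{r=2}^Rr\varphi_r\lambda^{r-1}d^{1-r}Q^r+O\big(d(Q_*/d)^{R+1}\big).$$

The explicit part is a graph polynomial, because the graphs in $Q^r$ have at most $r$ components. By (3), the remainder has norm $O(d^{-M})$ when $R$ is large.

*The local field.* Let $h_i$ be the change in $H_\lambda$ when $s_i$ goes from $0$ to $1$. Then

$$\mathcal P[s_i\mid(s_j)_{j\ne i}]=\pi_i(h_i),\qquad\pi_i(h)=\frac{\alpha_i\exp h}{1-\alpha_i+\alpha_i\exp h}.\tag{4}$$

Each derivative of $\pi_i$ is a polynomial in $\pi_i\in[0,1]$. It is therefore uniformly bounded, and its value at $0$ is a polynomial in $\alpha_i$.

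Let $Q_0$ be $Q$ evaluated with $s_i=0$, and put $U_i=\beta_i^2J_{ii}+2\beta_i\sum_{j\ne i}\beta_js_jJ_{ij}$. Define

$$\hat h_i=\frac{\lambda U_i}{2}+\sum_{r=2}^R\varphi_r\lambda^rd^{1-r}\big[(Q_0+\beta_i^2+U_i)^r-Q_0^r\big].$$

By Lemma A.1, $|h_i-\hat h_i|\le Cd(Q_*/d)^{R+1}$.

Every monomial in the bracket has at most $r-1$ factors $Q_0$, and all its other edges meet $i$. Consequently, inserting a factor $\hat h_{\psi u}$ into a term preserves the condition $b\ge\kappa-1$. It produces a graph polynomial whose terms all have strictly larger order.

In particular, all terms of $\sum_i\hat h_i^r$ have order at least $r$. For even $r$, Lemma A.2 gives $\|\hat h_i\|_r^r\le CN\delta^r$. Taylor's theorem and (3) now yield

$$\Big\|\pi_i(h_i)-\sum_{r=0}^R\frac{\pi_i^{(r)}(0)}{r!}\hat h_i^r\Big\|_4\le Cd\,\delta^{R+1}.\tag{5}$$

*Removing a mark.* Consider a term with a marked vertex $u$. For each labeling, the other factors do not involve $s_{\psi u}$. By (4), we may replace $s_{\psi u}$ with $\pi_{\psi u}(h_{\psi u})$ inside $\mathcal P$. We then replace this with the polynomial in (5).

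There are $O(N^V)$ labelings, and each $J_{ij}$ has bounded moments. By Hölder's inequality, the error is at most $CN^Vd\,\delta^{R+1}$ in $L^2$. We choose $R\ge L$, depending on the term, so that this is $O(d^{-M})$.

The summand $r=0$ has the same order as the original term and one mark fewer. All other resulting terms have larger order.

*Termination.* Repeat this step, discarding each term of order at least $L$. By Lemma A.2(3), each discarded term costs $O(d^{-M})$. Along every branch, the pair ($L$ minus the order, number of marks) decreases lexicographically, and each step has finitely many children. So the process stops after a number of steps that does not depend on $d$ or $I$.

What remains are unmarked terms of order below $L$, whose coefficients are polynomials in $\lambda$ with bounded coefficients. Integrating over $\lambda$ gives a graph polynomial within $O(d^{-M})$ of $F(I)$.

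*Identification.* Run the same steps with $I$ and $\varphi$ fixed, with $J$ an arbitrary small symmetric matrix, and with the prefactors $d^{-b}$ replaced by $\iota^b$. The identities (2) and (4) remain valid with $\mathfrak f$ in place of $F$.

Put $\tau=\max|J_{ij}|+|\iota|^{1/2}$. Then $\hat h_i=O(\tau)$. Taking every truncation degree $R\ge L$, each discarded quantity is $O(\tau^L)$ as $\tau\to0$. The resulting polynomial has only degrees below $L$ and equals $\mathfrak f+O(\tau^L)$. It is therefore the Taylor polynomial. ∎

### A.3 Low rank of PMI

Use Lemma A.2(1) to write $P$ as a combination of unmarked Wick terms. Let $P_k$ be the part with at most $k$ edges, and define

$$A_k(q,q')=P_k(q\cup q')-P_k(q)-P_k(q').$$

**Lemma A.4.** *The kernel $A_k$ has rank at most $Cd^k$. In the Gaussian model,*

$$\|F-P_k\|_2\le C(\Delta_k+\Delta_k^2),\qquad\operatorname{Var}(F-P_k)\le C\Delta_k^2,\qquad\|F-\Gamma\|_2\le C(\Delta_1+\Delta_1^2).$$

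*Proof.* Split a Wick term on $q\cup q'$ according to which vertices are labeled in $q$. The injectivity constraint and the Wick ordering both factor over the two queries. If $l\le k$ edges cross between them, the piece is an inner product of two tensors in $(\mathbb R^d)^{\otimes l}$, one depending on $q$ and the other on $q'$. There are $O(1)$ pieces, which proves the rank bound.

By Lemma A.2, a Wick term with $e\ge k+1$ has variance at most $CN\delta^{2k+2}=C\Delta_k^2$. Its mean is also at most $C\Delta_k^2$ in absolute value. Together with Lemma A.3, this gives the first two estimates.

For the third, take $k=1$. Every Wick term with $e+b\ge2$ has norm $O(\Delta_1+\Delta_1^2)$, again by Lemma A.2. Three cases remain.

The terms with $(e,b)=(0,0)$ sum to $\mathfrak f(0,0)=0$.

The terms with $(e,b)=(1,0)$ sum to $\mathbb E_\nu S/2$, which equals $\Gamma(I)+w_I^2/(4d)$.

The terms with $(e,b)=(0,1)$ have two origins. One is the Taylor term $\varphi_2\mathbb E_\nu D^2/d$. The other is the complete contraction of the monomials $J_{ij}^2$ in $\frac12\operatorname{Var}_\nu(S/2)$. For $i<j$, such a monomial has coefficient $\frac12\beta_i^2\beta_j^2(\alpha_i\alpha_j-\alpha_i^2\alpha_j^2)$ and contracts to $1/d$. The diagonal contributions total $O(N/d)$. Since $\varphi_2=-1/4+O(1/d)$, the sum is

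$$\frac1{4d}\sum_{i\ne j}\beta_i^2\beta_j^2\big[(\alpha_i\alpha_j-\alpha_i^2\alpha_j^2)-\alpha_i\alpha_j\big]+O(N/d)=-\frac{w_I^2}{4d}+O(\Delta_1).\qquad∎$$

Now assume the hypotheses of Theorem 3. Take a path on the vertices $0,\dots,k+1$. Let $\psi$ range over the injective labelings that send even vertices into $q$ and odd vertices into $q'$. There are at least $cN^{k+2}$ of them. Define

$$W_\psi(g)=\prod_{l=0}^k\langle g_{\psi l},g_{\psi(l+1)}\rangle,\qquad W=(N^{k+2}d^{k+1})^{-1/2}\sum_\psi{:}W_\psi{:}(g).$$

**Lemma A.5.** *In the Gaussian model:*

1. *$W=d^{-(k+1)/2}\langle Y(q),Y'(q')\rangle$, where $Y,Y'\in(\mathbb R^d)^{\otimes(k+1)}$ have mean zero and second-moment matrices of operator norm at most $C$.*
2. *$\mathbb E[(K-A_k)W]\ge c\Delta_k$.*

*Proof.* (1) Let $V_0$ be the number of even vertices. For a labeling of these vertices, form the Wick-ordered tensor product with one factor per edge, namely the vector $g$ at the even endpoint of that edge. Let $Y$ be $N^{-V_0/2}$ times the sum of these tensors. Define $Y'$ in the same way from the odd vertices.

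Fix a tensor $\Xi$. The inner product of each summand with $\Xi$ has mean zero and second moment at most $(k+1)!\,|\Xi|^2$. Summands with different images are orthogonal, and only $O(1)$ labelings share an image. Hence $\mathbb E\langle Y,\Xi\rangle^2\le C|\Xi|^2$, and likewise for $Y'$.

(2) Part 1 shows that $\|W\|_2\le C$ and that $W$ is orthogonal to every function of a single query. It therefore suffices to consider $F(q\cup q')-P_k(q\cup q')$.

By Lemma A.3, the remainder $F-P$ contributes $O(\delta\Delta_k)$. By Lemma A.2(4) and $\mathbb EW=0$, so does each Wick term of order at least $k+2$.

The remaining Wick terms have $e=k+1$ and $b=0$. By Lemmas A.2(1) and A.3, they sum to ${:}\Pi{:}$. Here $\Pi$ is the Taylor term of degree $k+1$ of

$$\mathfrak f(J,0)=\log\mathbb E_\nu\exp(S/2),$$

with each $J_{ij}$ read as $\langle t_i,t_j\rangle/d$.

Both $\Pi$ and $W_\psi$ are homogeneous of degree $2k+2$. Applying (W1) in the variables $g$ gives

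$$\mathbb E\big[{:}\Pi{:}(t)\,{:}W_\psi{:}(g)\big]=W_\psi(\nabla)\Pi,$$

which is a constant.

Only the $O(1)$ graph monomials of $\Pi$ with the same degree at each position as the labeled path can contribute. For each of them, the differentiation is a sum over matchings of its half-edges with those of the path. A matching with $j_0$ closed trails contributes $d^{j_0-k-1}$. Every closed trail has at least two edges, so $j_0\le k+1$. Equality occurs only for the path itself, and for exactly one matching.

Thus $W_\psi(\nabla)\Pi=c_\psi+O(1/d)$, where $c_\psi$ is the coefficient of the path monomial in $\mathfrak f(J,0)$.

To compute $c_\psi$, relabel the positions as $0,\dots,k+1$ and set all couplings outside the path to zero. Write $\mathbb E_J$ for the average in the resulting spin system. Differentiating $\mathfrak f$ in $J_{01}$ at $J_{01}=0$ gives $\beta_0\beta_1\alpha_0\mathbb E_Js_1$. Differentiating $\mathbb E_Js_1$ in $J_{12}$ at $J_{12}=0$ gives $\beta_1\beta_2\alpha_1(1-\alpha_1)\mathbb E_Js_2$. Continuing along the path,

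$$c_\psi=\alpha_0\beta_0\,\alpha_{k+1}\beta_{k+1}\prod_{l=1}^k\alpha_l(1-\alpha_l)\beta_l^2\ge c.$$

Summing over $\psi$ gives

$$\mathbb E[{:}\Pi{:}\,W]\ge cN^{k+2}(N^{k+2}d^{k+1})^{-1/2}=c\Delta_k.$$

This dominates the errors $O(\delta\Delta_k)$. ∎

### A.4 Finite vocabulary and edge radius

Fix the lengths. The *latent state* $\theta$ consists of $p$, $p'$, and the mixture component used at each position. Its law does not depend on $T$.

Let $\mu_i=0$ at a noise position. At any other position, let $\mu_i$ be $\beta_i$ times the product of its query. Put

$$\zeta(\mu)=\frac1m\sum_{t\in T}\exp(\langle\mu,t\rangle-|\mu|^2/2).$$

Given $(T,\theta)$, the positions are independent, and position $i$ selects $t$ with probability $\exp(\langle\mu_i,t\rangle-|\mu_i|^2/2)/(m\zeta(\mu_i))$.

Let $\mathbb E_{\rm G}$ denote expectation in the Gaussian model with these means. Call a quantity *negligible* if it is at most $d^Cm^{-c}$, with $C,c$ independent of $C_0$. Taking $C_0$ large makes it smaller than any prescribed power of $1/d$.

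**Lemma A.6.** *The following hold uniformly in $\theta$.*

1. *Let $h$ be a function of the vectors in $q,q'$ with $|h|\le d^C(1+\sum_i|t_i|)^C$. Then $\mathbb E_T(\mathbb E[h\mid T,\theta]-\mathbb E_{\rm G}h)^2$ is negligible.*
2. *We have $\log(m^{n+n'}\Pr[q,q'])=F(q\cup q')+E_1+E_2$, where $\mathbb E[E_1^2\mid\theta]$ is negligible and $|E_2|\le\epsilon_p^2(\sqrt{dQ_*}+Q_*)$. The same holds for a single query, with $E_2=0$.*

*Proof.* We first compare two laws for the vocabulary together with the indices selected at $n_0\le4N$ positions. The law $\mathcal F$ is the true one. Under $\mathcal I$, the indices are uniform and distinct, the selected vectors are independent $\mathcal N(\mu_i,I_d)$, and all other vectors are independent standard Gaussians.

On distinct indices,

$$\frac{d\mathcal F}{d\mathcal I}=\frac{\varrho}{\prod_i\zeta(\mu_i)},$$

where $\varrho\ge1-n_0^2/m$ is the probability that $n_0$ uniform indices are distinct. Therefore

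$$\mathrm{TV}(\mathcal F,\mathcal I)=\mathbb E_{\mathcal I}\Big(1-\frac{d\mathcal F}{d\mathcal I}\Big)_+\le\frac{n_0^2}{m}+\sum_i\mathbb E_{\mathcal I}(\zeta(\mu_i)-1)_+\le\frac{CN^2}{\sqrt m}.\tag{6}$$

For the last step, the unselected vectors contribute to $\zeta(\mu_i)$ a sum with mean at most $1$ and variance $O(1/m)$. The selected vectors contribute $O(N/m)$ in expectation.

(1) Under both laws, $\mathbb E|t_i|^r\le C_rd^{r/2}$. For $\mathcal F$ this follows from Cauchy–Schwarz and the bound $\mathbb E\zeta(\mu_i)^{-2}\le C$, which is a consequence of Jensen's inequality.

By (6) and Cauchy–Schwarz, the mean of $\mathbb E[h\mid T,\theta]$ is negligibly far from $\mathbb E_{\rm G}h$. Apply the same argument to the product of $h$ over two conditionally independent pairs of queries. It shows that the second moment is negligibly far from $(\mathbb E_{\rm G}h)^2$.

(2) Let $(x,x')$ follow the edge law. Write $x_i=x$ for positions in $q$ and $x_i=x'$ for positions in $q'$. Define

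$$F'=\log\mathbb E_{x,x'}\prod_i\ell_i(\langle t_i,x_i\rangle),\qquad E_2=F'-F,\qquad E_1=\log(m^{n+n'}\Pr[q,q'])-F'.$$

*The radius.* Write $x'=x\cos\vartheta+y\sin\vartheta$. Given $x$ and $\vartheta$, the vector $y$ is uniform on the unit sphere of $x^\perp$. We have $1-\cos\vartheta\le\epsilon_p^2/2$ and $\sin\vartheta\le\epsilon_p$. Also,

$$1\le\mathbb E_y\exp\langle z,y\rangle\le\exp\big(|z|^2/(2d-2)\big).$$

Hence

$$\big|\log\mathbb E_y\exp\langle z,x'-x\rangle\big|\le\epsilon_p^2(|z|+|z|^2/d).$$

Expand $\prod_i\ell_i$ over the spins and apply this to each summand, with $z$ the part of $z_s$ that comes from $q'$. Since $|z|^2\le dQ_*$, the bound on $E_2$ follows.

*The partition functions.* The ratio $mP_{x,i}(t)/\ell_i(\langle t,x\rangle)$ lies between $1$ and $1/\zeta(\beta_ix)$. Let $\mathcal P'$ be the edge law reweighted by $\prod_i\ell_i$. Using Jensen's inequality for the lower bound, we obtain

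$$-\sum_i\mathcal P'\big[(\zeta(\beta_ix_i)-1)_+\big]\le E_1\le\sum_i\sup_{|x|=1}\big(-\log\zeta(\beta_ix)\big)_+.\tag{7}$$

Consider the left side under $\mathcal I$. The unselected vectors are independent of $\mathcal P'$, so they contribute $O(m^{-1/2})$ to the mean of each summand.

For a selected vector $t_j$, let $\mathcal P'_j$ be the reweighting that omits the factor $\ell_j$. Jensen's inequality gives

$$\mathcal P'[\exp(\beta_i\langle t_j,x_i\rangle)]\le\mathcal P'_j[\exp(\beta_i\langle t_j,x_i\rangle)\,\ell_j]\cdot\mathcal P'_j[1/\ell_j].$$

The expectation of this product is $O(1)$. Indeed, $t_j$ is Gaussian and independent of $\mathcal P'_j$, and both $\ell_j(y)$ and $1/\ell_j(y)$ are at most $C\exp(B|y|)$. So the selected vectors contribute $O(N/m)$, and the left side of (7) has negligible mean under $\mathcal I$.

The right side of (7) depends only on $T$, which is standard Gaussian under $\mathcal F$. Truncate each summand of $\zeta(\beta_ix)$ at a level $\Lambda$. The truncated summand has mean at least $1-C/\Lambda$ and is $B\Lambda$-Lipschitz in $\langle t,x\rangle$.

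For an $L_0$-Lipschitz function $f$, symmetrization and the contraction principle [17, Theorem 4.12] give

$$\mathbb E\sup_{|x|=1}\Big|\frac1m\sum_{t\in T}f(\langle t,x\rangle)-\mathbb Ef(\langle t,x\rangle)\Big|\le4L_0\sqrt{d/m}.$$

Taking $\Lambda=(m/d)^{1/4}$ shows that $\mathbb E\sup_x(1-\zeta(\beta_ix))_+\le C(d/m)^{1/4}$.

These two estimates, Markov's inequality and (6) show that under $\mathcal F$, the quantity $|E_1|$ is negligible outside an event of negligible probability.

Finally, $|E_1|\le\sum_i\sup_x|\log\zeta(\beta_ix)|$, and

$$-\frac{B^2}{2}-\frac Bm\sum_{t\in T}|t|\le\log\zeta(\beta_ix)\le\log\frac1m\sum_{t\in T}\exp(B|t|).$$

Both bounds have fourth moment $O(d^2)$. For the upper one, $\log\mathbb E\exp(B|t|)=O(\sqrt d)$, and by Markov's inequality the bound exceeds this value by $y$ with probability at most $\exp(-y)$. Thus $\mathbb EE_1^4\le d^C$, and Cauchy–Schwarz shows that $\mathbb EE_1^2$ is negligible.

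The proof for a single query is the same, with $x$ uniform. ∎

### A.5 Proofs of the theorems

We have $|F(I)|\le\sum_i(B|t_i|+B^2/2)$, and $P_k$, $\Gamma$, $W$ and $Q_*$ are polynomially bounded. So Lemma A.6(1) applies to every function used below.

*Proof of Theorems 1 and 2.* Fix $\theta$. Combine Lemma A.6(2) with Lemma A.6(1), applied to $(K-A_k)^2$ and to $(\sqrt{dQ_*}+Q_*)^2$. Lemma A.4 and (3) then give

$$\mathbb E[(\mathrm{PMI}-A_k)^2\mid T,\theta]\le C(\Delta_k+\Delta_k^2+\xi)^2+Z_\theta(T),$$

where $Z_\theta\ge0$ has negligible mean, uniformly in $\theta$.

Average over $\theta$, apply Markov's inequality, and take a union bound over the at most $N^2$ pairs of lengths. Since $\Delta_k\ge d^{-(k+1)/2}$, the last term is absorbed when $C_0$ is large. This proves Theorem 2.

The same argument with $F-\Gamma$ in place of $K-A_k$ proves Theorem 1. ∎

*Proof of Theorem 3.* For each $\theta$, put $b_\theta=\mathbb E_{\rm G}(K-A_k)$ and $R_\theta=\mathrm{PMI}-A_k-b_\theta$. Let $\|\cdot\|_\theta$ and $\langle\cdot,\cdot\rangle_\theta$ refer to the law of $(q,q')$ given $(T,\theta)$. This is a product law, so $\|\cdot\|_\theta$ is the Hilbert–Schmidt norm of a kernel.

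Call $\theta$ *good* for $T$ if

$$\|R_\theta\|_\theta\le C_1\Delta_k,\qquad\langle R_\theta,W\rangle_\theta\ge c_1\Delta_k,\qquad\|W\|_{\rm op}\le C_1d^{-(k+1)/2}.$$

For suitable constants $C_1,c_1$, each $\theta$ is good with probability at least $1-1/(2d)$. To see this, apply Lemma A.6(1) to $(K-A_k-b_\theta)^2$, to $(K-A_k-b_\theta)W$, and to the $2d^{2k+2}$ entries of the second-moment matrices of $Y$ and $Y'$. Lemmas A.4 and A.5 bound the Gaussian values. By Lemma A.6(2) and (3), replacing $K$ with the PMI costs $O(\xi)$ plus a negligible amount, and $\xi\le c\Delta_k$ with $c$ small.

By Markov's inequality, with probability at least $1-1/d$ the good states have total mass at least $1/2$. Fix such a vocabulary and a good $\theta$. Since $W$ has rank at most $d^{k+1}$, we have $\|W\|_\theta\le C_1$.

Let $A$ have rank at most $cd^{k+1}$, and put $A'=A-A_k-b_\theta$. For large $d$, the rank of $A'$ is at most $2cd^{k+1}$. Set

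$$\varepsilon=\|\mathrm{PMI}-A\|_\theta=\|R_\theta-A'\|_\theta .$$

Then $\|A'\|_\theta\le C_1\Delta_k+\varepsilon$. The nuclear norm of $A'$ is at most $\sqrt{\operatorname{rank}A'}\,\|A'\|_\theta$, so

$$c_1\Delta_k\le\langle R_\theta-A',W\rangle_\theta+\langle A',W\rangle_\theta\le C_1\varepsilon+C_1\sqrt{2c}\,(C_1\Delta_k+\varepsilon).$$

For $c$ small, this forces $\varepsilon\ge c_1\Delta_k/(4C_1)$. The bound holds for every good $\theta$ and every such $A$. Averaging $\varepsilon^2$ over $\theta$ completes the proof. ∎
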